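\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remarks}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\title{A short proof of the invariance principle\\ for randomly projected norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\R^n$ and $S\in\R^{m\times n}$ be independent, each with i.i.d.\ entries of mean zero, variance one and finite fourth moment. Duan, Popescu and Matzinger used the moment method to show that
\[
\frac{\|SX\|^2-mn}{\sqrt{\sigma^2m^2n+2mn^2}}\Rightarrow\cN(0,1),
\qquad \sigma^2=\E x_1^4-1,
\]
when $m,n\to\infty$ and $m/n\to0$. We prove this by coupling a single coordinate of the projected vector with a Gaussian variable. The only moment calculation is the fourth moment of a weighted sum. The argument also removes the condition $m/n\to0$. Under sixth moments, the same decomposition of the norm gives the rate $O(m^{-1/2}+n^{-1/2})$ that they conjectured.
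\end{abstract}

\section{Introduction}

Multiplying by a random matrix is a cheap way to lower the dimension of a data set. Its usual justification is the lemma of Johnson and Lindenstrauss \cite{JL}: any $k$ points of Euclidean space can be mapped linearly into dimension $O(\varepsilon^{-2}\log k)$ with all distances kept up to a factor $1\pm\varepsilon$. When the data are themselves random, one also wants to know the law of the projected lengths and angles.

Let $S$ be an $m\times n$ matrix with i.i.d.\ entries. Duan, Popescu and Zhou \cite{DPZ} proved a central limit theorem (CLT) for $\langle SX,SX'\rangle$, where $X$ and $X'$ are independent vectors with i.i.d.\ entries. Duan, Popescu and Matzinger \cite[Theorem 2]{DPM} then proved one for $\|SX\|^2$ when $m/n\to0$. Their proof truncates the entries, establishes five moment properties of the squared coordinates of $SX$, and counts the contributions to moments of every order.

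Another known approach regards $SX$ as a sum of $n$ i.i.d.\ vectors of growing dimension. Squared norms of such sums were studied by Portnoy \cite{Portnoy}, Peng and Schick \cite{PS}, and Kabluchko and Marynych \cite{KM}. One separates the diagonal terms and applies the martingale CLT to the rest. This requires a law of large numbers for the conditional variances and a Lindeberg or Lyapunov estimate for the martingale increments. The proof in this note needs no truncation, counting or martingale, and it applies limit theorems only to sums of independent real variables.

\subsection{Reduction to one coordinate}

If $S$ is Gaussian and $u$ is a unit vector, then $\|Su\|^2$ is a sum of $m$ independent squared standard normals. For general $S$ and a well spread $u$, one coordinate $Y$ of $Su$ can be coupled with a standard normal $G$ so that $\E(Y^2-G^2)^2$ is small. Repeat this coupling independently in all $m$ coordinates. The errors are centered and independent, so after division by $\sqrt m$ their sum has the same mean square as a single error. This reduces the problem to the Gaussian case, however large $m$ is.

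The coupling device is classical. It is the subadditivity of the Mallows distance \cite{Mallows}, used in this way by Bickel and Freedman \cite{BF} for the bootstrap; see also \cite{JS}. Proving a CLT for exchangeable variables by conditioning goes back to Blum, Chernoff, Rosenblatt and Teicher \cite{BCRT}, and \cite{DPM} already uses the independence of the coordinates of $SX$ given $X$. Our contribution is to combine these ideas so that the moment estimates become unnecessary.

Section \ref{sec:fixed} treats a fixed vector, and Section \ref{sec:clt} deduces the theorem of \cite{DPM}. These two parts contain the whole proof. Sections \ref{sec:embed} and \ref{sec:rate} answer two questions left open in \cite{DPM}: the CLT for arbitrary $m/n$, and the rate of convergence.

\section{Gaussian coupling of the projected norm for a fixed vector}\label{sec:fixed}

We write $\Rightarrow$ for convergence in distribution, $G$ for a standard normal variable and $\Phi$ for its distribution function. Limits are taken along an arbitrary sequence of pairs $(m,n)$ with $m,n\to\infty$. Besides the classical CLT, the strong law and Slutsky's theorem, we use two textbook facts \cite[Theorems 27.3 and 25.6]{Bill}.
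\begin{itemize}
\item \emph{Lyapunov's CLT.} For each $n$ let $\eta_{n,1},\dots,\eta_{n,n}$ be independent and centered. If $\sum_j\E\eta_{n,j}^2=1$ and $\sum_j\E\eta_{n,j}^4\to0$, then $\sum_j\eta_{n,j}\Rightarrow G$.
\item \emph{Skorokhod's representation.} If real random variables satisfy $Y_n\Rightarrow Y$, then variables with the same individual laws can be defined on one probability space so that $Y_n\to Y$ almost surely.
\end{itemize}

\begin{lemma}\label{lem}
Let $S$ be an $m\times n$ matrix with i.i.d.\ entries of mean $0$, variance $1$ and fourth moment $\mu<\infty$. For each $n$ let $u=u^{(n)}\in\R^n$ be a deterministic unit vector, and suppose that $\delta_n:=\sum_j u_j^4\to0$. Then
\[
\frac{\|Su\|^2-m}{\sqrt{2m}}\Rightarrow\cN(0,1)\qquad\text{as } m,n\to\infty .
\]
\end{lemma}

\begin{proof}
The coordinates of $Su$ are independent copies of $Y_n=\sum_j u_jS_{1,j}$, and
\begin{equation}\label{eq:fourth}
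\E Y_n^2=1,\qquad
\E Y_n^4=\mu\sum_j u_j^4+3\sum_{i\ne j}u_i^2u_j^2=3+(\mu-3)\delta_n\to3 .
\end{equation}
Since $\sum_j\E(u_jS_{1,j})^4=\mu\delta_n\to0$, Lyapunov's CLT gives $Y_n\Rightarrow G$. Realize these laws on one space with $Y_n\to G$ almost surely. By Fatou's lemma, $\liminf\E Y_n^2G^2\ge\E G^4=3$. Hence
\begin{equation}\label{eq:couple}
0\le\E(Y_n^2-G^2)^2=\E Y_n^4+3-2\E Y_n^2G^2\longrightarrow0 .
\end{equation}
Take $m$ independent copies $(Y_{n,k},G_k)$ of the pair $(Y_n,G)$. Then $(\|Su\|^2-m)/\sqrt{2m}$ has the law of
\[
\frac1{\sqrt{2m}}\sum_{k=1}^m(G_k^2-1)+\frac1{\sqrt{2m}}\sum_{k=1}^m(Y_{n,k}^2-G_k^2).
\]
The first term tends to $\cN(0,1)$ by the classical CLT. The second has independent centered summands, so its mean square is $\frac12\E(Y_n^2-G^2)^2$, which tends to $0$ by \eqref{eq:couple}.
\end{proof}

\section{Distribution of the projected norm of a random vector}

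For a random vector we separate length from direction. Let $U=X/\|X\|$, with $U=(1,0,\dots,0)^T$ if $X=0$, and put
\[
R=\frac{\|X\|^2}{n},\qquad
Z=\frac{\|X\|^2-n}{\sqrt n},\qquad
T=\frac{\|SU\|^2-m}{\sqrt{2m}} .
\]
The identity $\|SX\|^2=\|X\|^2\|SU\|^2$ then reads
\begin{equation}\label{eq:split}
\frac{\|SX\|^2-mn}{\sqrt{2mn^2}}=RT+\sqrt{\frac m{2n}}\,Z .
\end{equation}

\subsection{CLT for the projected norm}\label{sec:clt}

\begin{theorem}[{\cite[Theorem 2]{DPM}}]\label{thm:main}
Let $X=(x_1,\dots,x_n)^T$ have i.i.d.\ entries with $\E x_1=0$, $\E x_1^2=1$ and $\E x_1^4=1+\sigma^2$, where $0\le\sigma<\infty$. Let $S$ be an $m\times n$ matrix, independent of $X$, with i.i.d.\ entries of mean $0$, variance $1$ and finite fourth moment. Set $\xi=(\E S_{1,1}^4-1)\E x_1^4-2$. If $m,n\to\infty$ and $m/n\to0$, then
\[
A(m,n):=\frac{\|SX\|^2-mn}{\sqrt{\sigma^2m^2n+2mn^2+\xi mn}}\Rightarrow\cN(0,1).
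\]
\end{theorem}

\begin{proof}
Take the entries of $X$ from one infinite i.i.d.\ sequence. By the strong law, almost surely $R\to1$ and, for large $n$,
\[
\sum_jU_j^4=\frac1{nR^2}\cdot\frac1n\sum_jx_j^4\longrightarrow0 .
\]
Since $S$ is independent of $X$, Lemma \ref{lem} applies to almost every realization of the sequence. Thus for each $t\in\R$,
\begin{equation}\label{eq:cond}
\p(T\le t\mid X)\to\Phi(t)\quad\text{almost surely}.
\end{equation}
Bounded convergence gives $T\Rightarrow G$. Since $R\to1$, $\E Z^2=\sigma^2$ and $m/n\to0$, the right side of \eqref{eq:split} tends to $\cN(0,1)$ by Slutsky's theorem. Finally, the denominator of $A(m,n)$ is asymptotic to $\sqrt{2mn^2}$.
\end{proof}

\begin{remark*}
Theorem \ref{thm:main} remains true if the laws of the entries vary with $(m,n)$ and their fourth moments stay bounded. The proof of Lemma \ref{lem} is unchanged. The inequalities of Chebyshev and Markov give $R\to1$ and $n^{-2}\sum_jx_j^4\to0$ in probability. So every subsequence has a further subsequence on which these limits hold almost surely, and the proof above applies there.
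\end{remark*}

\subsection{From random projection to random embedding}\label{sec:embed}

The condition $m/n\to0$ served only to make the contribution of $Z$ negligible. We can keep that contribution, because \eqref{eq:cond} makes $T$ asymptotically independent of $Z$. The laws of the entries are again fixed.

\begin{theorem}\label{thm:all}
Theorem \ref{thm:main} holds as $m,n\to\infty$ with no condition on $m/n$.
\end{theorem}

\begin{proof}
If $\sigma=0$, then $Z=0$ and the previous proof applies. Let $\sigma>0$ and $V=Z/\sigma$. By \eqref{eq:split}, $A(m,n)$ equals, up to a deterministic factor tending to $1$,
\begin{equation}\label{eq:B}
B:=\frac{\|SX\|^2-mn}{\sqrt{\sigma^2m^2n+2mn^2}}=aRT+bV,
\qquad a=\sqrt{\frac{2n}{\sigma^2m+2n}},\quad b=\sqrt{1-a^2}.
\end{equation}
The variable $V$ is a function of $X$, and $V\Rightarrow G$ by the classical CLT. So \eqref{eq:cond} and bounded convergence give
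\[
\p(T\le t,\,V\le v)=\E\big[\p(T\le t\mid X)\,\mathbf 1_{\{V\le v\}}\big]\to\Phi(t)\Phi(v).
\]
Hence $(RT,V)\Rightarrow(G,G')$, a pair of independent standard normals. Every subsequence has a further one on which $(a,b)$ converges, say to $(a_0,b_0)$ with $a_0^2+b_0^2=1$. Along it, $B\Rightarrow a_0G+b_0G'\sim\cN(0,1)$.
\end{proof}

\section{The rate of convergence}\label{sec:rate}

With sixth moments, the Berry--Esseen inequality can take the place of Lemma \ref{lem}. Write $d(W,W')=\sup_t|\p(W\le t)-\p(W'\le t)|$. The inequality \cite[Section XVI.5]{Feller} states that independent centered variables $W_k$ with $s^2=\sum_k\E W_k^2>0$ satisfy
\[
d\Big(\sum_kW_k,\;sG\Big)\le 6s^{-3}\sum_k\E|W_k|^3 .
\]
Applying the same affine map to both arguments does not increase $d$, and a bound on $d$ between conditional laws may be averaged. We also need
\begin{equation}\label{eq:scale}
d(\lambda G,G)\le2|\lambda-1|,\qquad\lambda\in\R .
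\end{equation}
This is trivial for $\lambda<1/2$, and for $\lambda\ge1/2$ it follows from $|\partial_\lambda\Phi(t/\lambda)|\le\lambda^{-1}\sup_y|y\Phi'(y)|\le2$. A similar estimate is used in \cite[Lemma 7]{DPZ}.

The next theorem proves \cite[Conjecture 3]{DPM}, with sixth moments of the entries of $S$ in place of eighth moments.

\begin{theorem}\label{thm:rate}
Let $X$ be as in Theorem \ref{thm:main}, with $\sigma>0$ and $\E x_1^6\le c$. Let $S$ be independent of $X$ and have independent entries with mean $0$, variance $1$ and $\E S_{k,j}^6\le c$ for all $k,j$. With $B$ as in \eqref{eq:B},
\[
d(B,G)+d\Big(B,\frac{\|X\|^2-n}{\sigma\sqrt n}\Big)\le C\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big),
\]
where $C$ depends only on $c$ and $\sigma$.
\end{theorem}

\begin{proof}
Let $G,G'$ be independent standard normals, independent of $(X,S)$, and let $C$ change from line to line. Berry--Esseen gives $d(V,G')\le C/\sqrt n$, so it suffices to bound $d(B,G)$. We make three replacements in $B=aRT+bV$.

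(1) \emph{Replace $T$ by $G$.} Condition on $X$, and put $\delta=\sum_jU_j^4\le1$. The variables $Y_k=\sum_jU_jS_{k,j}$ are then independent with $\E Y_k^2=1$. Also $\E Y_k^6\le C$, because in a nonzero term of the expansion each index occurs at least twice, and $\sum_j|U_j|^p\le1$ for $p\ge2$. As in \eqref{eq:fourth},
\[
\Var(Y_k^2\mid X)=2+\sum_j(\E S_{k,j}^4-3)U_j^4,
\qquad\text{so}\qquad 1-\delta\le\Var(T\mid X)\le1+c\delta .
\]
If $\delta\le1/2$, Berry--Esseen and \eqref{eq:scale} bound the conditional distance from $T$ to $G$ by $C(m^{-1/2}+\delta)$. If $\delta>1/2$, that bound is trivial. By Chebyshev's inequality,
\[
\E\delta\le\p(R<1/2)+\frac{4\E x_1^4}{n}\le\frac Cn .
\]
As $R$ and $V$ are functions of $X$, averaging yields $d(B,\,aRG+bV)\le C(m^{-1/2}+n^{-1})$.

(2) \emph{Replace $V$ by $G'$.} Put $\varepsilon=a\sigma/\sqrt n$ and $H=aG+bG'+\varepsilon GG'$. Since $R=1+\sigma V/\sqrt n$, we have $aRG+bV=aG+(b+\varepsilon G)V$. Given $G$ this is affine in $V$, so
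\[
d(aRG+bV,\,H)\le d(V,G')\le C/\sqrt n .
\]

(3) \emph{Drop the product term.} Suppose $a\ge b$, so that $a\ge1/\sqrt2$. Write $H=a(1+\varepsilon G'/a)G+bG'$. Conditioning on $G'$ and using \eqref{eq:scale},
\[
d(H,\,aG+bG')\le\frac{2\varepsilon}{a}\E|G'|\le2\sqrt2\,\varepsilon\le\frac C{\sqrt n}.
\]
If $b>a$, condition on $G$ instead to get the same bound. Since $aG+bG'$ is standard normal, adding the three estimates finishes the proof.
\end{proof}

\end{document}
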